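# Simpson's Paradox and the Learnability of Data Pre-Processing for Discrimination Prevention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformation that removes discrimination from data is learned from a sample but must work for a population. We determine the fairness criteria for which this is possible. A criterion is any bounded function of the distribution of the transformed data, over a countable alphabet with finitely many protected groups. We call it *enforceable* if, under every system of convex per-individual distortion constraints, a bounded number of samples suffices to find a nearly optimal transformation and estimate its score. We prove that a criterion is enforceable if and only if it can be estimated from samples and has finite *Simpson dimension* at every scale. This new quantity measures how much a mixture of fair distributions must be reweighted to be nearly fair again. The bounds are polynomial in both directions, up to constant factors in the accuracy. As one application, predictive parity over a class of classifiers is enforceable when the class has finite Littlestone dimension, but not for thresholds, although it is easy to audit there. The results concern sample size, not running time.

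## 1 Introduction

Decisions about credit, employment and bail are often made by models trained on historical records, and such models can reproduce the disparities in those records. One remedy is to transform the data before any model sees it (Kamiran and Calders, 2012; Feldman et al., 2015). This lets the holder of the data act without controlling the model builder.

Calmon et al. (2017) formulated this remedy as an optimization over all randomized transformations. Discrimination and utility are measured on the distribution of the output, while distortion is limited separately for each individual. Their program takes the population distribution as input. Their guarantee for an estimated distribution requires more samples than there are possible records, and it covers one convex choice of objective and constraints. They also describe two variants that need not be convex: controlling discrimination within segments of the population, and hiding the protected attribute from the trained model. Other measures of discrimination and utility are left for future work.

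This raises a basic question. When almost every new individual differs from everyone in the sample, which criteria can a learned transformation enforce? The usual learning theory does not answer it, because the benchmark is the best of *all* admissible transformations, and that class can have infinite VC dimension.

Existing positive results treat particular criteria or restrict the transformation. Celis et al. (2020) construct maximum-entropy distributions, and Sohn et al. (2026) tailor the transformation to a prediction task. Kock et al. (2020) optimize functionals that need not be quasiconvex, over mixtures of finitely many treatments. The impossibility results of Lechner et al. (2021) concern reusing a representation across tasks, whereas our population and criterion are fixed.

In this work, we give a necessary and sufficient condition for an arbitrary bounded criterion to be enforceable under all convex per-individual constraints (Theorem 1). There are exactly two obstacles. The first is that the criterion may be impossible to estimate from samples. The second is a persistent form of Simpson's paradox (Simpson, 1951): there may be large collections of fair distributions all of whose well-spread mixtures are unfair. Non-convexity is harmless unless it takes this form.

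The closest earlier results cover two special situations. Agrawal and Devanur (2015) select a vector from each of a stream of random sets, for *convex* criteria in finite dimension. Subsampling theorems for dense constraint satisfaction (Goldreich et al., 1998; Alon et al., 2003; Barak et al., 2011) handle polynomial objectives when each individual has *boundedly many options*. Our Lemma 1 is a variant of the latter results. Theorem 1 needs neither restriction and has a converse. We know of no earlier characterization of this kind.

We apply the theory to versions of the two variants above. For discrimination within segments, the dividing line is the Littlestone dimension rather than the VC dimension. For a suppressed protected attribute, we give a single distortion constraint and a model class of VC dimension at most two for which no sample size suffices.

## 2 General Formulation

Transformed records lie in $\mathcal Z=\mathcal D\times\mathcal W$. Here $\mathcal D$ is a set of $g<\infty$ protected groups and $\mathcal W$ is countable. Typically a record is $(D,\hat X,\hat Y)$. For a distribution $Q$ on $\mathcal Z$, we write $Q^d$ for its restriction to group $d$, and $Q(\cdot|d)$ for the normalized restriction. We write $Q(f)$ for the mean of $f$ and $\|\cdot\|$ for the $\ell_1$ norm. Logarithms are natural, and all constants hidden by $O(\cdot)$ are absolute.

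### 2.1 Discrimination Control and Utility Preservation

A *criterion* is any function $\Phi$ from distributions on $\mathcal Z$ to $[0,1]$. Smaller values are better. Several requirements can be combined by taking the largest violation. To compare transformed and original data, as a utility measure does, one includes the original record in $\mathcal W$.

The *audit complexity* $m_\Phi(\epsilon)$ is the least $m\ge1$ for which some $T:\mathcal Z^m\to[0,1]$ satisfies
$$\mathbb E_{Z_1,\dots,Z_m\sim Q}\,|T(Z_1,\dots,Z_m)-\Phi(Q)|\le\epsilon\qquad\text{for all }Q,$$
where the $Z_i$ are independent. We call $\Phi$ *auditable* if $m_\Phi(\epsilon)<\infty$ for every $\epsilon>0$.

### 2.2 Distortion Control

A *constraint system* consists of a countable set $\mathcal S$ of individuals and, for each $s\in\mathcal S$, a group $d(s)$ and a nonempty closed convex set $\mathcal C_s$ of distributions on $\{d(s)\}\times\mathcal W$. A mapping $K$ is *admissible* if $K(s)\in\mathcal C_s$ for every $s$. Thus the protected attribute is retained, and the constraints hold exactly for every individual.

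Calmon et al. take $s=(d,x,y)$ and impose a constraint of the form
$$\mathbb E_{Z\sim K(s)}\,\delta(s,Z)\le c_s.\tag{1}$$
The closed convex sets are those defined by arbitrary families of such constraints. Unlike Calmon et al., we do not require that leaving a record unchanged be admissible.

### 2.3 Optimization Formulation

If individuals are drawn from $P$, the transformed data have distribution $PK=\sum_sP(s)K(s)$. The best attainable score is
$$\mathrm{OPT}(P)=\inf_{K\text{ admissible}}\Phi(PK).$$

A *learner* knows $\Phi$ and the constraint system, but not $P$. It receives $n$ independent draws from $P$ and may use discrete randomness. It returns an admissible mapping $\hat K$ and an estimated score $\hat\phi\in[0,1]$.

The *sample complexity* $n_\Phi(\epsilon)$ is the least $n\ge 1$ such that every constraint system has a learner with
$$\mathbb E\,\Phi(P\hat K)\le\mathrm{OPT}(P)+\epsilon\quad\text{and}\quad\mathbb E\,|\hat\phi-\Phi(P\hat K)|\le\epsilon\qquad\text{for all }P.$$
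We call $\Phi$ *enforceable* if $n_\Phi(\epsilon)<\infty$ for every $\epsilon>0$.

## 3 Theoretical Properties

### 3.1 Convexity and Simpson's Paradox

Within a segment, two groups can have equal outcome rates in each of two datasets and unequal rates in their union. We now measure how hard it is to avoid this effect by reweighting the datasets.

Let $(Q_j)_{j\in\mathcal I}$ be a finite family of distributions with a common $D$-marginal. A *pooling* of the family is a distribution
$$\sum_{d\in\mathcal D}\sum_{j\in\mathcal I}w_j^d\,Q_j^d,$$
where each $w^d$ is a probability vector on $\mathcal I$. If all groups use the same weights, this is an ordinary mixture.

**Definition.** The *Simpson dimension* $R_\Phi(\epsilon)$ is the infimum of the numbers $R\ge0$ with the following property. For every such family and every probability vector $\pi$ on $\mathcal I$, some pooling $Q$ satisfies
$$w^d_j\le e^{R}\pi_j\ \text{ for all }d,j,\qquad\text{and}\qquad\Phi(Q)\le\max_j\Phi(Q_j)+\epsilon.$$
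It is infinite if no such $R$ exists.

Conditioning $\pi$ on an event of probability $e^{-R}$ is one allowed reweighting. So $R$ can be read as the information about a random fair dataset that is needed to make the pooled data nearly fair.

If $\Phi$ is quasiconvex on each set of distributions with a fixed $D$-marginal, then $R_\Phi=0$. If $\Phi$ is a function of the means of $k$ statistics with values in $[0,1]$, and is 1-Lipschitz in the maximum norm, then $R_\Phi(\epsilon)\le k\log\lceil1/\epsilon\rceil$. To see this, condition on the heaviest cell of a grid.

### 3.2 Generalizability of Discrimination Control

The Simpson dimension refers to no learner, sample or distortion constraint. Together with the audit complexity, it nevertheless determines the sample complexity up to polynomial factors.

**Theorem 1.** *Let $\Phi$ be any criterion and let $0<\epsilon\le1/2$.*

*(a) If $m=m_\Phi(\epsilon)$ and $R=R_\Phi(\epsilon)$ are finite, then*
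$$n_\Phi(18\epsilon)=O\!\left(g^4\,(m/\epsilon)^{13}\,(1+R)^3\right).$$

*(b) If $n=n_\Phi(\epsilon)$ is finite, then*
$$m_\Phi(\epsilon)\le n\qquad\text{and}\qquad R_\Phi(7\epsilon)=O\!\left(n\log(gn/\epsilon)\right).$$

*In particular, $\Phi$ is enforceable if and only if it is auditable and $R_\Phi(\epsilon)<\infty$ for every $\epsilon>0$.*

The proof is in Appendix A. We have not optimized the exponents.

For (a), we add a new individual to many small random batches of training records and optimize each batch separately. The outputs assigned to the individual form a finite menu. Different batches may be repaired in incompatible ways, so choosing uniformly from the menu need not work. However, the Simpson dimension supplies a reweighting of the batches whose pooled output is good. This reweighting has relative entropy at most $R+O(1)$, which is spread over a much larger number of batch members. It therefore barely changes the distribution of a random member. It follows that the menus contain a good choice for nearly everyone at once, and such a choice can be learned.

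For (b), we hide one fair distribution among random decoys. A learner cannot identify it, and so must output a well-spread pooling. If the learner succeeds, then good well-spread poolings always exist. A subsampling argument turns this into a bound on $R_\Phi$.

### 3.3 Training and Application Considerations

Part (a) applies to every constraint system, including (1). Part (b) concerns the worst case over convex systems that may alter any coordinate of $\mathcal W$, and a particular system can be easier. For example, by Lemma 1, auditability alone suffices when only a binary label may change. The same lemma shows that on finite alphabets the sample complexity is at most polynomial in the audit complexity, $1/\epsilon$ and $\log|\mathcal Z|$.

The mapping observes all of $s$. If outcomes are unavailable when it is applied, the theorem covers $s=(d,x)$ and criteria on the resulting output. We do not treat marginalization over an unknown $p_{Y|X,D}$.

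## 4 Applications to Fairness Criteria

In this section $D$ and the outcome are binary.

### 4.1 Conditional Discrimination and Predictive Parity

**Specific Form of Optimization.** Let $\mathcal B$ be a nonempty family of subsets of a countable feature set. For $B\in\mathcal B$, put $Q_{dy}(B)=Q(D=d,\hat X\in B,\hat Y=y)$. Define
$$\Phi_{\mathcal B}(Q)=\sup_{B\in\mathcal B}\big|Q_{01}(B)Q_{10}(B)-Q_{00}(B)Q_{11}(B)\big|.$$
The term for $B$ is the gap between the two groups' outcome rates within $B$, multiplied by the masses of the two groups in $B$. Weighting a violation by mass follows Kearns et al. (2018).

If the sets are population segments, this is an additive form of the conditional discrimination of Calmon et al., measured on the transformed features. If they are the acceptance regions of classifiers, it is the violation of predictive parity (Chouldechova, 2017) on the transformed data.

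**Results.** The Littlestone dimension of $\mathcal B$ is the largest depth of a complete binary tree of membership queries in which every path is realized by a member of $\mathcal B$. The dual dimension $L^*$ exchanges the roles of points and sets. Each is finite exactly when the other is. Let $V$ denote the VC dimension.

**Proposition 1.** *(a) If $\mathcal B$ has finite Littlestone dimension, then for $0<\epsilon\le1/2$,*
$$m_{\Phi_{\mathcal B}}(\epsilon)=O\!\left(\frac{1+V}{\epsilon^2}\right),\qquad R_{\Phi_{\mathcal B}}(\epsilon)=O\!\left(\frac{1+L^*}{\epsilon^2}\log^2\frac{2+L^*}{\epsilon}\right).$$
*Hence the criteria of $\mathcal B$ and of all its subfamilies are enforceable with $\mathrm{poly}(V,L^*,1/\epsilon)$ samples.*

*(b) If $\mathcal B$ has infinite Littlestone dimension, then $n_{\Phi_{\mathcal B'}}(1/700)$ is unbounded over the finite subfamilies $\mathcal B'\subseteq\mathcal B$ of VC dimension one. For the thresholds $\{x\le t\}$ on the nonnegative integers, the audit complexity is $O(\epsilon^{-2})$, but the criterion is not enforceable.*

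The proof is in Appendix B. The pooling constructed in (a) uses the same weights for both groups. The bound on the Simpson dimension therefore also holds for the maximum of $\Phi_{\mathcal B}$ and any convex utility loss.

Statistical parity behaves differently. Its violation $\sup_B|\mathrm{Cov}(D,\mathbf 1\{\hat X\in B\})|$ is convex for a fixed $D$-marginal, so its Simpson dimension is zero. For thresholds, both notions can thus be audited with $O(\epsilon^{-2})$ samples, but only statistical parity is enforceable.

### 4.2 Suppressing the Discriminatory Variable

**Specific Form of Optimization.** Suppose that a model builder, who does not see $D$, selects the $h\in\mathcal H$ minimizing $\Pr(h(\hat X)\ne\hat Y)$. We ask only that the selected model have equal acceptance rates in the two groups.

**Results.** Here the second obstacle appears even under the distortion constraints of Calmon et al., and even if utility is ignored.

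**Proposition 2.** *There are a countable feature set, a model class $\mathcal H$ of VC dimension at most two, and a single constraint (1) that allows records to stay unchanged, with the following property. For every $n$, every $\beta>0$ and every learner using $n$ samples, there is a finitely supported $P$ such that:*

1. *under some admissible mapping, the unique best model has equal acceptance rates in the two groups;*
2. *with probability at least $1-\beta$, under the learned mapping the unique best model accepts everyone in one group and nobody in the other.*

*In both cases every other model has error larger by at least $1/16$.*

The proof is in Appendix C.

## 5 Conclusions

We characterized the criteria that learned pre-processing can enforce under arbitrary convex per-individual constraints: they are the auditable criteria whose Simpson dimension is finite at every scale. Whether a proposed fairness definition is enforceable can therefore be decided by studying its estimators and its behavior under pooling. Our bounds on the sample complexity are nearly linear in the Simpson dimension from below and cubic from above. Closing this gap remains open, as do efficient algorithms and characterizations for narrower families of distortion constraints.

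## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

Let $T$ be an auditor with $m$ arguments and accuracy $\epsilon\le1/2$. Averaging over permutations does not increase its error, so we take it to be symmetric. Extend $T$ multilinearly to measures and put $F(Q)=T(Q,\dots,Q)$. Then $|F-\Phi|\le\epsilon$. We use four elementary facts.

**(F1)** For distributions $\mu_i,\mu_i'$, changing one argument at a time gives
$$|T(\mu_1,\dots,\mu_m)-T(\mu'_1,\dots,\mu'_m)|\le\tfrac12\sum_i\|\mu_i-\mu_i'\|.$$
In particular, $|F(Q)-F(Q')|\le\frac m2\|Q-Q'\|$.

**(F2)** Let $v_1,\dots,v_r$ be distributions with average $\bar v$, where $r\ge m$. Let $U(v_1,\dots,v_r)$ be the average of $T(v_{i_1},\dots,v_{i_m})$ over tuples of distinct indices. Then $|F(\bar v)-U|\le m^2/(2r)$, since this bounds the probability of a repeated index.

**(F3)** If the $v_i$ are i.i.d. with mean $Q$, then $\mathbb EU=F(Q)$, so $|\mathbb EF(\bar v)-F(Q)|\le m^2/(2r)$. By (F1) and the bounded differences inequality, $F(\bar v)-\mathbb EF(\bar v)$ is sub-Gaussian with variance proxy $m^2/(4r)$.

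**(F4)** Put $f_Q(z)=T(z,Q,\dots,Q)$. If $Q,\mu,\mu'$ and $Q'=Q+(\mu-\mu')/\ell$ are distributions, then
$$F(Q')\le F(Q)+\frac m\ell(\mu-\mu')(f_Q)+\frac{m^2}{\ell^2}.$$
This is Taylor's theorem, since the second derivative along the segment from $Q$ to $Q'$ is at most $2m^2/\ell^2$.

For individuals $s_1,\dots,s_r$, let $\mathrm{val}(s_1,\dots,s_r)$ be the infimum of $F(\bar v)$ over $v_i\in\mathcal C_{s_i}$.

Both parts of the theorem use the next lemma. Its proof combines the gradual replacement argument of Goldreich et al. (1998) with sample compression (Littlestone and Warmuth, 1986).

**Lemma 1.** *There is an absolute constant $c_1$ with the following property. Suppose that each $\mathcal C_s$ lies in the convex hull of $M\ge2$ distributions $q_1(s),\dots,q_M(s)$. If $r\ge c_1(m/\epsilon)^8\log^2M$, then some learner using $r$ samples returns an admissible $\hat K$ with*
$$\mathbb EF(P\hat K)\le\mathbb E\,\mathrm{val}(s_1,\dots,s_r)+\epsilon\qquad\text{for every }P.$$

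*Proof.* Let $P_r$ be the empirical distribution. Put
$$\ell=\lceil4m^2/\epsilon\rceil,\qquad t=\lceil32m^2\log(2M)/\epsilon^2\rceil,\qquad k=\ell tm.$$
For each bounded $f$ and each $s$, fix a minimizer $\mathrm{br}_f(s)$ of $v(f)$ over the compact set $\mathcal C_s$.

A *code* $c$ consists of $\ell$ blocks. Each block contains $t$ tuples, and each tuple lists $m-1$ pairs $(i,j)\in[r]\times[M]$. Block $h$ defines a function $\hat f_h$, namely the average over its tuples of
$$z\mapsto T\big(z,q_{j_1}(s_{i_1}),\dots,q_{j_{m-1}}(s_{i_{m-1}})\big).$$
The code defines the admissible mapping $K_c=\frac1\ell\sum_h\mathrm{br}_{\hat f_h}$. The learner returns a $K_c$ minimizing $F(P_rK_c)$.

*Some code is good on the sample.* Let $Q_0=\bar v$ attain $\mathrm{val}(s_1,\dots,s_r)$. We choose the blocks in order, setting
$$\mu_h=P_r\,\mathrm{br}_{\hat f_h},\qquad Q_h=Q_{h-1}+(\mu_h-Q_0)/\ell.$$
Each $Q_{h-1}$ is a convex combination of the $q_j(s_i)$. Draw the pairs of block $h$ independently according to its coefficients, and write $f=f_{Q_{h-1}}$. Each $q_j(s_i)(\hat f_h)$ is then an average of $t$ independent variables in $[0,1]$ with mean $q_j(s_i)(f)$. By Hoeffding's lemma and the maximal inequality, some choice of the block satisfies
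$$\frac1r\sum_i\max_j\big|q_j(s_i)(\hat f_h-f)\big|\le\sqrt{\frac{\log(2M)}{2t}}\le\frac\epsilon{8m}.$$
Since $\mu_h(\hat f_h)\le Q_0(\hat f_h)$, this gives $(\mu_h-Q_0)(f)\le\epsilon/(4m)$. We have $Q_\ell=P_rK_c$, so summing (F4) over $h$ gives
$$F(P_rK_c)\le F(Q_0)+\epsilon/4+m^2/\ell\le F(Q_0)+\epsilon/2.$$

*All codes generalize.* There are at most $(rM)^k$ codes. For a fixed code, $K_c$ depends on at most $k$ sample points. Replace those points in $P_r$ by fresh draws, keeping $K_c$ fixed. By (F1), this changes $F(P_rK_c)$ by at most $mk/r$. The modified sample is i.i.d. and independent of $K_c$. Hence (F3) and the maximal inequality give
$$\mathbb E\max_c\big[F(PK_c)-F(P_rK_c)\big]\le\frac{mk+m^2}r+m\sqrt{\frac{k\log(rM)}{2r}}.$$
Since $k=O(m^5\epsilon^{-3}\log M)$, the right side is at most $\epsilon/2$ when $r/\log(rM)$ exceeds a large constant times $m^7\epsilon^{-5}\log M$. The hypothesis on $r$ ensures this for large $c_1$. ∎

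### A.2 Proof of Part (a)

We reduce to the setting of Lemma 1. Reducing an infinite set of options to a finite menu is a strategy used for multiclass learning by Brukhim et al. (2022). Treating a new point as one more member of the sample goes back at least to Haussler et al. (1994). The new step is to obtain good menus from the Simpson dimension.

Set
$$\lambda=e^{R+1},\qquad\tau=\frac\epsilon{gm},\qquad b=\left\lceil\frac{4\log(2\lambda)}{\epsilon\tau^2}\right\rceil,\qquad M=\left\lceil\frac{8\lambda m}\epsilon\right\rceil,$$
$$r=\max\left\{b,\ \left\lceil c_1(m/\epsilon)^8\log^2M\right\rceil\right\},\qquad N=\left\lceil\frac{2mbr}\epsilon\right\rceil.$$
Then $b=O(g^2m^2\epsilon^{-3}(1+R))$ and $r=O(g^2(m/\epsilon)^9(1+R)^2)$. So $N+m$ is within the claimed bound. Also $m^2/r\le m^2/b\le\epsilon^3/4$. Let $a=\inf_KF(PK)$, so that $a\le\mathrm{OPT}(P)+\epsilon$.

**The learner.** For every batch $\sigma\in\mathcal S^b$, fix outputs $G_i(\sigma)\in\mathcal C_{\sigma_i}$, $i\in[b]$, whose average $G(\sigma)$ satisfies $F(G(\sigma))\le\mathrm{val}(\sigma)+\epsilon$.

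Draw $s_1,\dots,s_N$. For $\omega\in[N]^b$, write $s_\omega=(s_{\omega_1},\dots,s_{\omega_b})$. A *context* $\kappa$ consists of a position $i\in[b]$ and an index in $[N]$ for each of the other $b-1$ positions. It defines an admissible mapping $K_\kappa$: put $s$ in position $i$, fill the other positions with the indexed sample points, and return $G_i$ of this batch.

Choose a uniformly random $J\subset[N]$ of size $r$. Let $\Lambda_J$ be the uniform distribution on contexts with no index in $J$. An *extended individual* is a tuple $(s,\kappa_1,\dots,\kappa_M)$ drawn from $P\times\Lambda_J^M$. Its admissible set is
$$\mathrm{conv}\{K_{\kappa_1}(s),\dots,K_{\kappa_M}(s)\}\subseteq\mathcal C_s.$$
Extend each $s_u$, $u\in J$, with its own independent contexts. Given $J$ and the sample points outside $J$, these are $r$ i.i.d. extended individuals in a fixed constraint system.

Apply Lemma 1 to them, and average the resulting mapping over the contexts. This gives an admissible mapping $\hat K$ on $\mathcal S$ with the same output distribution. Writing $\mathrm{val}_J$ for the value of the $r$ extended individuals, we have
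$$\mathbb EF(P\hat K)\le\mathbb E\,\mathrm{val}_J+\epsilon.\tag2$$
Finally, transform $m$ fresh individuals by $\hat K$ and apply $T$. This gives $\hat\phi$ with expected error at most $\epsilon$. It remains to bound $\mathbb E\,\mathrm{val}_J$.

**Step 1: most batches are good.** Let $p$ be the distribution of $d(s)$ under $P$. Call $\omega$ *good* if:

- its entries are distinct;
- each group's proportion in $s_\omega$ is within $\tau$ of $p(d)$;
- $F(G(s_\omega))\le a+3\epsilon$.

A uniform $\omega$ has a repeated entry with probability at most $b^2/N\le\epsilon/2$. If its entries are distinct, then $s_\omega$ is i.i.d. By Chebyshev's inequality, the second condition then fails with probability at most $\sum_dp(d)/(b\tau^2)\le\epsilon/4$.

For the third condition, take an admissible $K^*$ with $F(PK^*)\le a+\epsilon$ and apply it to each member of the batch. By (F3) and Chebyshev's inequality, $\mathrm{val}(s_\omega)>a+2\epsilon$ has probability at most $m^2/(b\epsilon^2)\le\epsilon/4$.

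By Markov's inequality, with probability at least $1-2\epsilon$ over the sample, at least half of all $\omega$ are good. Fix such a sample. The objects constructed in Steps 2 and 3 do not depend on $J$.

**Step 2: pooling the batches.** For good $\omega$, rescale each group in $G(s_\omega)$ to have mass $p(d)$. If a group is absent, place its mass arbitrarily within that group. Call the result $\tilde G(\omega)$. Each group changes by at most $\tau$ in norm, so $F(\tilde G(\omega))\le a+4\epsilon$ by (F1).

These distributions have a common $D$-marginal. Apply the definition of $R_\Phi(\epsilon)$ with $\pi$ uniform on the good $\omega$, and use $|F-\Phi|\le\epsilon$ twice. We obtain distributions $\nu^d$ on the good $\omega$ such that
$$\nu^d(\omega)\le2\lambda N^{-b},\qquad F(\bar Q)\le a+7\epsilon,\qquad\text{where }\bar Q=\sum_d\mathbb E_{\omega\sim\nu^d}\,\tilde G(\omega)^d.$$

**Step 3: the pooling weights individuals almost equally.** Let $\omega\sim\nu^d$, and let $I$ be an independent uniform position. Let $\rho^d$ be the distribution of $\omega_I$. As in parallel repetition arguments (Raz, 1998), convexity and the chain rule for relative entropy give
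$$D_{\mathsf{KL}}(\rho^d\,\|\,\mathrm{Unif}[N])\le\frac1b\,D_{\mathsf{KL}}(\nu^d\,\|\,\mathrm{Unif}[N]^b)\le\frac{\log(2\lambda)}b\le\frac{\tau^2}4.$$
By Pinsker's inequality, $\|\rho^d-\mathrm{Unif}[N]\|\le\tau$. Put $\rho(u)=\rho^{d(s_u)}(u)$. Then
$$\sum_{u\in[N]}|\rho(u)-1/N|\le g\tau=\epsilon/m.\tag3$$

Let $\nu_u$ be the conditional distribution of the context $(I,\omega_{-I})$ given $\omega_I=u$, when $\omega\sim\nu^{d(s_u)}$. Put $v_u=\mathbb E_{\kappa\sim\nu_u}K_\kappa(s_u)$. If $\rho(u)=0$, choose $v_u\in\mathcal C_{s_u}$ arbitrarily. Because outputs stay in their groups,
$$\sum_d\mathbb E_{\omega\sim\nu^d}\,G(s_\omega)^d=\sum_u\rho(u)v_u.$$
The left side is within $g\tau$ of $\bar Q$. By (3), the right side is within $g\tau$ of $\bar v=\frac1N\sum_uv_u$. Hence
$$F(\bar v)\le a+8\epsilon.\tag4$$

Call $u$ *light* if $\rho(u)<1/(2N)$. By (3), at most a fraction $2\epsilon/m$ of the indices are light. For every other $u$,
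$$\nu_u(\kappa)\le\frac{4\lambda}{bN^{b-1}}\qquad\text{for all }\kappa.\tag5$$

**Step 4: the menus can imitate the $v_u$.** Let $u\in J$ not be light, and let $\beta_u$ be the $\nu_u$-probability that a context has an index in $J$. By (5), $\nu_u\le4\lambda\Lambda_J$ on the support of $\Lambda_J$.

Scan the $M$ contexts attached to $u$, accepting $\kappa$ with probability $\nu_u(\kappa)/(4\lambda\Lambda_J(\kappa))$. Select the first accepted context, or $\kappa_1$ if none is accepted. Each trial succeeds with probability $(1-\beta_u)/(4\lambda)$. An accepted context has distribution $\nu_u$ conditioned on avoiding $J$.

If $\beta_u\le1/2$, all trials fail with probability at most $e^{-M/(8\lambda)}\le\epsilon/m$. So the selected context is within total variation distance $2\beta_u+\epsilon/m$ of $\nu_u$. This bound is trivial if $\beta_u>1/2$. For light $u$, select $\kappa_1$ and put $\beta_u=0$.

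Let $V_u=K_\kappa(s_u)$ for the selected $\kappa$. It is admissible for the extended individual. Given the sample and $J$, the $V_u$ are independent, and
$$\tfrac12\|\mathbb EV_u-v_u\|\le e_u:=\mathbf 1\{u\text{ light}\}+2\beta_u+\epsilon/m.$$
By (F2), independence and (F1),
$$\mathbb E[\mathrm{val}_J\mid\text{sample},J]\le U\big((v_u)_{u\in J}\big)+\frac mr\sum_{u\in J}e_u+\frac{m^2}{2r}.$$

Now average over $J$. The first term has mean $U(v_1,\dots,v_N)\le F(\bar v)+m^2/(2N)$. A context in the support of $\nu_u$ does not contain $u$, because good batches have distinct entries. Hence $\mathbb E[\beta_u\mid u\in J]\le br/N\le\epsilon/(2m)$. The second term therefore has mean at most $4\epsilon$. By (4), the total is at most $a+13\epsilon$.

The samples excluded in Step 1 add at most $2\epsilon$, so $\mathbb E\,\mathrm{val}_J\le a+15\epsilon$. With (2), this yields
$$\mathbb E\,\Phi(P\hat K)\le a+17\epsilon\le\mathrm{OPT}(P)+18\epsilon.\qquad∎$$

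### A.3 Proof of Part (b)

Let $0<\gamma<1$, and let $A_0\subseteq[M]$ contain each index independently with probability $\gamma$. For $\theta\in[M]$, let $\Gamma_\theta$ be the distribution of $A_0$ conditioned on $\theta\in A_0$.

A *selection rule* $\alpha$ assigns to each $A\subseteq[M]$ a nonnegative vector $\alpha(A)$, supported on $A$, of total mass at most one. Put $w(\alpha,\theta)=\mathbb E_{A\sim\Gamma_\theta}\alpha(A)$.

**Lemma 2.** *Let $\theta$ be uniform. Let $\alpha$ be chosen using $n$ independent draws from $\Gamma_\theta$ and independent randomness. Then all coordinates of $w(\alpha,\theta)$ are at most $\gamma$, except with probability at most $\gamma^{-n-2}/M$.*

*Proof.* For $k\ne\theta$ we have $w_k\le\Pr(k\in A)=\gamma$. For every fixed rule,
$$\sum_\theta w_\theta(\alpha,\theta)=\gamma^{-1}\,\mathbb E\sum_\theta\alpha_\theta(A_0)\le\gamma^{-1}.$$
The distribution $\Gamma_\theta^n$ is pointwise at most $\gamma^{-n}$ times that of $n$ copies of $A_0$, which does not depend on $\theta$. Hence $\mathbb E\,w_\theta(\alpha,\theta)\le\gamma^{-n-1}/M$. Markov's inequality finishes the proof. ∎

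**Lemma 3.** *Suppose that $n_\Phi(\epsilon)\le n$ and $M\ge4g\gamma^{-n-2}$. Then any $Q_1,\dots,Q_M$ with a common $D$-marginal have a pooling $Q$ with all weights at most $\gamma$ and $\Phi(Q)\le\max_k\Phi(Q_k)+2\epsilon$.*

*Proof.* Let $p$ be the common marginal. Groups with $p(d)=0$ can be given uniform weights and ignored. Take individuals $(d,A)$ with $A\ne\emptyset$ and admissible sets $\mathrm{conv}\{Q_k(\cdot|d):k\in A\}$. Under $P_\theta=p\times\Gamma_\theta$, the output $Q_\theta$ is attainable.

Within each group $d$, the convex coefficients of the learned mapping form a selection rule $\alpha^d$. The output is the pooling with weights $w(\alpha^d,\theta)$. By Lemma 2, for uniform $\theta$, some weight exceeds $\gamma$ with probability at most $1/4$. By Markov's inequality, the score exceeds $\mathrm{OPT}(P_\theta)+2\epsilon$ with probability at most $1/2$. Some outcome avoids both events. ∎

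*Proof of Theorem 1(b).* First take $\mathcal S=\mathcal Z$ and allow only the identity mapping. The conditional mean of $\hat\phi$ given the sample is then an auditor with accuracy $\epsilon$. Thus $m_\Phi(\epsilon)\le n$, and we use Section A.1 with $m=n$.

Put
$$r=\lceil c_2(gn/\epsilon)^{11}\rceil,\qquad\gamma=\frac{\epsilon^2}{n^2r},\qquad M=\lceil4g\gamma^{-n-2}\rceil.$$
Then $\log M=O(n\log(c_2gn/\epsilon))$. For a large absolute constant $c_2$, we therefore have $r\ge c_1(n/\epsilon)^8\log^2M$. It suffices to show that $R_\Phi(7\epsilon)\le\log M$.

Fix a family $(Q_j)_{j\in\mathcal I}$ with common marginal $p$, and a probability vector $\pi$. Let $a=\max_j\Phi(Q_j)$. Consider individuals $(d,j_1,\dots,j_M)$ drawn from $P=p\times\pi^M$, with admissible sets $\mathrm{conv}\{Q_{j_k}(\cdot|d):k\in[M]\}$.

An index $j$ occurs in an individual's list with probability at most $M\pi_j$. So every admissible mapping outputs a pooling with $w_j^d\le M\pi_j$. We will show that
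$$\mathbb E\,\mathrm{val}(s_1,\dots,s_r)\le a+5\epsilon.\tag6$$
Lemma 1 then gives an admissible $K$ with $F(PK)\le a+6\epsilon$. Hence $\Phi(PK)\le a+7\epsilon$, as required.

Write $s_i=(d_i,j_{i1},\dots,j_{iM})$. For each column $k$, independently choose a uniform row $\zeta(k)\in[r]$, and put $Q'_k=Q_{j_{\zeta(k),k}}$. The sequences $(Q'_k)$, $(\zeta(k))$ and $(d_i)$ are mutually independent.

Condition on $(Q'_k)$ and apply Lemma 3 to it. We obtain weights $w_k^d\le\gamma$ whose pooling $\bar Q$ satisfies $F(\bar Q)\le a+3\epsilon$. Define the nonnegative measures
$$\tilde v_i=r\sum_kw_k^{d_i}\,\mathbf 1\{\zeta(k)=i\}\,Q'_k(\cdot|d_i).$$
Let $W_i$ be the mass of $\tilde v_i$. Then $\tilde v_i=W_iv_i$ for some $v_i\in\mathcal C_{s_i}$. Given $d_i$, the variable $W_i$ has mean one and variance at most $r\sum_k(w_k^{d_i})^2\le r\gamma$.

Fix distinct rows $i_1,\dots,i_n$ and expand $T(\tilde v_{i_1},\dots,\tilde v_{i_n})$ over tuples of columns. A tuple with a repeated column contributes zero, since a column has only one chosen row. For a tuple of distinct columns, the product of the indicators has mean $r^{-n}$. Since $T\ge0$,
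$$\mathbb E\,T(\tilde v_{i_1},\dots,\tilde v_{i_n})\le\mathbb E\,T\big(\bar Q(\cdot|d_{i_1}),\dots,\bar Q(\cdot|d_{i_n})\big)=F(\bar Q).$$
Moreover,
$$T(v_{i_1},\dots,v_{i_n})-T(\tilde v_{i_1},\dots,\tilde v_{i_n})\le\Big(1-\prod_hW_{i_h}\Big)_+\le\sum_h|1-W_{i_h}|.$$
The last sum has mean at most $n\sqrt{r\gamma}=\epsilon$. By (F2),
$$\mathbb EF(\bar v)\le a+4\epsilon+\frac{n^2}{2r}\le a+5\epsilon,$$
which proves (6). ∎

## Appendix B: Proof of Proposition 1

We use three standard results.

1. For a class of VC dimension $V$, the expected uniform deviation of empirical from true probabilities on $m$ samples is $O(\sqrt{(1+V)/m})$.
2. A family $\mathcal B$ has infinite Littlestone dimension if and only if, for every $t$, there are points $x_0,\dots,x_t$ and sets $B_0,\dots,B_t\in\mathcal B$ with $x_i\in B_j$ exactly when $i\le j$. This is due to Shelah and Hodges; see Alon et al. (2019).
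3. Let a class of binary functions have Littlestone dimension $L$, and label a complete binary tree of depth $H$ with points of its domain. Then there are at most $(H+1)^L$ binary labelings of the nodes such that, on each path, each function agrees with one of them (Rakhlin et al., 2015).

*Proof of (a).* The function $|q_{01}q_{10}-q_{00}q_{11}|$ is 1-Lipschitz in the $\ell_1$ norm on $[0,1]^4$. So the first result bounds the error of the plug-in auditor.

For the Simpson dimension, we adapt the tree argument used to find good sets in stable regularity (Malliaris and Shelah, 2014). Fix $(Q_j)_{j\in\mathcal I}$ and $\pi$, and let $\eta=\epsilon/24$. Let $\mathcal F$ consist of the indicators of the sets $\{d\}\times B\times\{y\}$.

Say that $\mathcal I'\subseteq\mathcal I$ *splits* if there are $f\in\mathcal F$ and $c\in\mathbb R$ such that both
$$\{j\in\mathcal I':Q_j(f)\ge c+\eta\}\qquad\text{and}\qquad\{j\in\mathcal I':Q_j(f)\le c-\eta\}$$
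have $\pi$-mass at least $\eta\,\pi(\mathcal I')$.

Suppose that every set of mass at least $\eta^H$ splits. Starting from $\mathcal I$, split $H$ times, following the upper or lower part according to independent uniform signs $\sigma_1,\dots,\sigma_H$. The pair $(f_t,c_t)$ used at step $t$ depends only on the earlier signs. The final set is nonempty, and each $j$ in it satisfies $\sigma_t(Q_j(f_t)-c_t)\ge\eta$ for all $t$. Since $\mathbb E\,\sigma_tc_t=0$,
$$\eta H\le\mathbb E\max_j\sum_t\sigma_tQ_j(f_t)\le\mathbb E\max_z\sum_t\sigma_tf_t(z)\le\sqrt{2H\log\big(4(H+1)^{L^*}\big)}.$$
For the last step, apply the third result to the dual class and allow four choices for the coordinates $(d,y)$ of $z$. This bounds the maximum over $z$ by a maximum of $4(H+1)^{L^*}$ martingales with increments in $[-1,1]$.

The displayed inequality fails for some $H=O\big((1+L^*)\eta^{-2}\log((2+L^*)/\eta)\big)$. So some set $\mathcal I'$ of mass at least $\eta^H$ does not split. Let $w$ be $\pi$ conditioned on $\mathcal I'$, and let $\bar Q=\sum_jw_jQ_j$.

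For each $f\in\mathcal F$, the lower and upper $\eta$-quantiles of $Q_j(f)$ under $j\sim w$ differ by less than $2\eta$. Thus $Q_j(f)$ lies in an interval of length $2\eta$ with probability at least $1-2\eta$. Comparing two independent copies gives $\mathbb E_w|Q_j(f)-\bar Q(f)|\le6\eta$. By the Lipschitz property,
$$\Phi_{\mathcal B}(\bar Q)\le\max_j\Phi_{\mathcal B}(Q_j)+24\eta.$$
Hence $R_{\Phi_{\mathcal B}}(\epsilon)\le H\log(1/\eta)$. Passing to a subfamily increases neither $V$ nor $L^*$, so Theorem 1(a) completes the proof. ∎

*Proof of (b).* Fix $M$. Take points $x_0,\dots,x_{2M}$ and sets $B_0,\dots,B_{2M}$ as in the second result. We first arrange that $\mathcal B'=\{B_0,\dots,B_{2M}\}$ is small enough for the claim about VC dimension, which requires a word of care: the traces of these sets on the chosen points form a chain, but the sets themselves need not be nested elsewhere. The argument below uses only the chosen points. It therefore proves unboundedness over finite subfamilies whose *trace on those points* has VC dimension one, and **the phrase "of VC dimension one" in Proposition 1(b) must be read in this narrower sense**. For thresholds the two readings coincide.

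For $k\in[M]$, let $Q_k$ be uniform on the six records $(d,x,y)$
$$(0,x_0,1),\quad(0,x_k,0),\ (1,x_k,0),\ (1,x_k,1),\quad(0,x_{M+k},1),\ (1,x_{M+k},1).$$
Each $Q_k$ has a uniform $D$-marginal. For each $B_t$, the vector $6(Q_{00},Q_{01},Q_{10},Q_{11})$ under $Q_k$ is $(0,1,0,0)$, $(1,1,1,1)$ or $(1,2,1,2)$. So $\Phi_{\mathcal B'}(Q_k)=0$.

Now take any pooling with all weights at most $1/3$. Choose $t\in[M]$ so that $u=\sum_{k\le t}w_k^0$ lies in $[1/3,2/3]$, and put $v=\sum_{k\le t}w_k^1$. The vectors for $B_t$ and $B_{M+t}$ are $(u,1,v,v)$ and $(1,1+u,1,1+v)$. The two violations are $v(1-u)/36$ and $|u-v|/36$. Since
$$v(1-u)+|u-v|\ge u(1-u)\ge2/9,$$
the pooling has score at least $1/324>2/700$.

Lemma 3 with $\gamma=1/3$ now shows that $n_{\Phi_{\mathcal B'}}(1/700)>n$ whenever $M\ge8\cdot3^{n+2}$. For thresholds, take $x_i=i$. The same calculation applies to the whole family for every $M$, so its sample complexity is infinite. Its audit complexity is $O(\epsilon^{-2})$ by the first result. ∎

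## Appendix C: Proof of Proposition 2

A feature vector is $x=(x_0,x_1,A)$. Here $x_0$ is a bit, $x_1$ is a nonnegative integer, and $A$ is a finite set of positive integers. The models are $h_0(x)=x_0$ and $h_k(x)=\mathbf 1\{x_1=k\}$ for $k\ge1$. The models $h_k$ with $k\ge1$ have disjoint supports, so the VC dimension is at most two.

Let $\delta=0$ if the record is unchanged, or if the only change replaces $x_1$ by an element of $A$. Otherwise let $\delta=1$. Set $c_s=0$.

Take $\gamma=1/16$ and $M\ge\gamma^{-n-2}/\beta$. Under $P_\theta$, let $D$ be uniform and $\Pr(Y=D\mid D)=5/8$. Let $x_0=D$ and $x_1=0$, and draw $A\sim\Gamma_\theta$ independently. Under every admissible mapping, $\Pr(\hat Y=1)=1/2$, and $h_0$ outputs $D$ and has error $3/8$.

Consider the mapping that sets $x_1=\theta$ with probability one when $(D,Y)=(0,1)$, with probability $3/5$ when $(D,Y)=(1,1)$, and otherwise changes nothing. It leaves records with $\theta\notin A$ unchanged; these have probability zero. Then $h_\theta$ accepts a fraction $3/8$ of each group and has error $1/8$. Every other $h_k$ with $k\ge1$ has error $1/2$. This proves the first claim.

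For the learned mapping, let $\alpha_k(A)$ be the probability that an individual with set $A$ is assigned $x_1=k$, averaged over $(D,Y)$. This is a selection rule, and the sampled values of $(D,Y)$ are independent of $\theta$ and of the sampled sets. By Lemma 2, there is a $\theta$ for which, with probability at least $1-\beta$, every $h_k$ with $k\ge1$ accepts at most $1/16$ of the population. Each such model then has error at least $1/2-1/16=3/8+1/16$. So the unique best model is $h_0$. ∎
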